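\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newtheorem{Definition}{{\bf Definition}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Res}{\mathrm{Res}}

\begin{document}
\title{Singular Fluctuation of Learning Machines\\ with Defect Less than One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes learning curves of a singular model are governed by the real log
canonical threshold $\lambda$ and the singular fluctuation $\nu$. Yamada and
Watanabe showed that $\nu=\lambda$ when the Kullback-Leibler distance has a
special monomial form. We replace this form by a numerical condition. Consider
a realizable analytic model with $d$ parameters and a positive prior, whose
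limit posterior gives no mass to the boundary. Its defect is
$\Delta=d-d_0-2\lambda-(m-1)$, where $m$ is the multiplicity of $\lambda$ and
$d_0$ is the dimension of the limit distribution of the parameter. We classify
the limit posteriors of all such models with $\Delta<1$. Necessarily
$\Delta=1-1/k$ for an integer $k$. Given the limit parameter, the posterior is
that of a regular model in which one coordinate is replaced by its $k$th power.
This gives a formula for $\nu$. If the limit parameter is unique, then $\nu$ is
an explicit function of $\lambda$ and the temperature, and $\nu=\lambda$ when
$\Delta=0$. The bound is sharp: at $\Delta=1$, two models with the same
Kullback-Leibler distance can satisfy $\nu<\lambda$ and $\nu>\lambda$
respectively. The proof uses mixed Hodge theory and the minimal model program.
\end{abstract}

\section{Introduction}

Learning machines with hidden units or latent variables usually have
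degenerate Fisher information, and their posteriors need not be asymptotically
normal. For such machines, Watanabe \cite{W01,Book,W10} proved that the Bayes
generalization and training errors satisfy
\begin{eqnarray}
\EE[G_n]&=&\Bigl(\frac{\lambda-\nu}{\beta}+\nu\Bigr)\frac1n+o(\frac1n),
\label{eq:G}\\
\EE[T_n]&=&\Bigl(\frac{\lambda-\nu}{\beta}-\nu\Bigr)\frac1n+o(\frac1n),
\label{eq:T}
\end{eqnarray}
where $n$ is the sample size and $\beta$ is the inverse temperature. The real
log canonical threshold $\lambda$ and its multiplicity $m$ can be read from a
zeta function, and they are known for many models \cite{AW,Aoyagi,LR}. The
singular fluctuation $\nu$ is much less understood; see \cite{Plummer} for a
recent numerical study. It depends on the directions in function space from
which the model approaches the true distribution, and the zeta function does
not record these directions.

Yamada and Watanabe \cite{YW} determined $\nu$ in the quasi-regular case. There
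the $d$ parameters are divided into $g$ blocks, and the Kullback-Leibler
distance is assumed to be comparable to the sum of the squared products of the
blocks. They obtained $\lambda=\nu=g/2$ and $m=d-g+1$, and conjectured that
$\lambda\neq\nu$ for general singular models. Their values satisfy
\[
2\lambda+(m-1)=d.
\]

In this paper we show that this numerical relation, without any normal form,
determines the limit posterior at each limit parameter. We introduce the defect
\[
\Delta=d-d_0-2\lambda-(m-1),
\]
where $d_0$ is the dimension of the limit distribution of the parameter. We
consider realizable analytic models with positive priors whose limit posteriors
give no mass to the boundary, and classify the limit posteriors when
$\Delta<1$. If the limit parameter is unique, the result is
\[
\lambda=\frac{g-1}{2}+\frac{1}{2k},\qquad
\nu=\frac{g-1}{2}+\nu_k(\beta)
\]
for positive integers $g$ and $k$, where $\nu_k$ is an explicit function that
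does not depend on the model. In this range one birational invariant therefore
determines the other. We also show that this fails at $\Delta=1$.

The closest earlier results are the following. If $m=1$ and $d_0=0$, then
$\Delta<1$ forces the Fisher information to have corank at most one. Rotnitzky,
Cox, Bottai and Robins \cite{RCBR} studied maximum likelihood in corank one,
and the $k$th power and the role of its parity appear in their work. For larger
$m$ the Fisher information may vanish entirely. In complex geometry, Saito
\cite{Saito} bounded the multiplicities of the roots of the $b$-function in
terms of their positions and the dimension, and Davis, L\H{o}rincz and Yang
\cite{DLY} related poles of complex zeta functions to the Hodge filtration. The
auxiliary inequality $\Delta\ge0$ below is a real counterpart of Saito's bound;
our subject is the structure of models near equality. Poles of the maximal
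order $d$ of motivic and topological zeta functions were studied by Laeremans
and Veys \cite{LV}, who showed that they have the form $-1/k$, and by Nicaise
and Xu \cite{NX}, who showed that they come from the log canonical threshold.
Our use of the minimal model program follows \cite{NX}, and our reduction to a
curve follows the characterization of projective space by Kobayashi and Ochiai
\cite{KO}.

\section{Framework of Bayes Learning}

This section fixes the assumptions and recalls the results of \cite{Book,W10}.

\subsection{Generalization and Training Errors}

Let $X_1,\dots,X_n$ be independent with density $q(x)$. Let $p(x|w)$ be a model
and $\varphi(w)$ a prior on $W\subset\RR^d$. For $0<\beta<\infty$, write
$\EE_w$ for the average under the posterior proportional to
$\varphi(w)\prod_ip(X_i|w)^\beta$. Then
\[
G_n=\int q(x)\log\frac{q(x)}{\EE_w[p(x|w)]}dx,\qquad
T_n=\frac1n\sum_{i=1}^n\log\frac{q(X_i)}{\EE_w[p(X_i|w)]}.
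\]
We regard $F(w)=\log(q/p(\cdot|w))$ as an element of $L^2(q)$. Its mean under
$q$ is the Kullback-Leibler distance $K(w)$. We assume the standard conditions
(A.1)--(A.3) of \cite{W10} with a positive prior.

\vskip2mm\noindent
{\bf (A)} The set $W$ is compact, is the closure of an open set, and is defined
by finitely many analytic inequalities. The prior is smooth and positive on
$W$. The zero set of $K$ is nonempty and nowhere dense. The map $F$ extends to
an $L^6(q)$-valued analytic function on a complex neighborhood of $W$. Its
envelope $\bar F(x)$ on that neighborhood belongs to $L^6(q)$, and
$\int\bar F(x)^2\sup_{K(w)\le t}p(x|w)dx<\infty$ for some $t>0$.

\subsection{Birational Invariants and the Limit Posterior}

The largest pole of $\int K(w)^z\varphi(w)dw$ is $-\lambda$, and its order is
$m$. The singular fluctuation is
\[
\nu=\nu(\beta)=\frac\beta2\lim_{n\to\infty}\EE\sum_{i=1}^n
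\Bigl\{\EE_w[(\log p(X_i|w))^2]-\EE_w[\log p(X_i|w)]^2\Bigr\}.
\]
Let $\Pi^{(n)}$ be the law of $(w,\sqrt nF(w))$ when $w$ has density
proportional to $e^{-nK(w)}\varphi(w)$. Let $\xi(y)$, $y\in L^2(q)$, be the
centered gaussian process whose covariance is the inner product.

\begin{Theorem}\label{Th:known}
Assume (A). Then $\|F(w)\|^2/(2K(w))\to1$ as $K(w)\to0$, and $\Pi^{(n)}$
converges weakly to a probability measure $\Pi$ on $W\times L^2(q)$.
Eqs.(\ref{eq:G}) and (\ref{eq:T}) hold, and
\begin{equation}\label{eq:nu}
\nu=\EE\Bigl[\frac{\partial}{\partial\beta}
\log\int e^{\sqrt\beta\,\xi(y)}\,\Pi(dw,dy)\Bigr].
\end{equation}
\end{Theorem}
(Proof) See \cite{W10} and Chapters 4 and 6 of \cite{Book}. There the limit
posterior has weight $t^{\lambda-1}\exp(-\beta t+\beta\sqrt t\,\xi(u))$, and
$2\nu$ is the expected posterior mean of $\sqrt t\,\xi(u)$. We have only
substituted $y=\sqrt{\beta t}\,a(\cdot,u)$. (Q.E.D.)

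\vskip3mm
Thus the limit posterior is proportional to $e^{\sqrt\beta\xi(y)}\Pi(dw,dy)$.
We write
\[
\Pi(dw,dy)=\rho(dw)\,\Pi_w(dy)
\]
and call $\rho$ the limit distribution of the parameter. Our second assumption
is the following.

\vskip2mm\noindent
{\bf (B)} $\rho(\partial W)=0$.
\vskip2mm\noindent
The set of true parameters is still allowed to meet $\partial W$.

\section{Main Results}

We first define the defect and the distributions that occur in the
classification.

\begin{Definition}{\bf (Defect)}
Let $d_0$ be the smallest Hausdorff dimension of a Borel set of positive
$\rho$-measure. The defect is
\[
\Delta=d-d_0-2\lambda-(m-1).
\]
\end{Definition}

\begin{Definition}{\bf (Type)}
Let $g,k$ be positive integers. A probability measure on a real Hilbert space
is of type $(g,k)$ if it is the law of
\[
s_1e_1+\cdots+s_{g-1}e_{g-1}+t^ke_g,
\]
where $e_1,\dots,e_g$ are orthonormal and $(s,t)\in\RR^g$ has density
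proportional to $\exp(-(|s|^2+t^{2k})/2)$. We put
\[
M_k(x)=\int_{-\infty}^{\infty}e^{xt^k-t^{2k}/2}dt,\qquad
\nu_k(\beta)=\frac12\,\EE\bigl[(\log M_k)''(\sqrt\beta\,\xi_0)\bigr],
\]
where $\xi_0$ is standard normal.
\end{Definition}

\noindent
{\bf Remarks.} (1) The condition $2\lambda+m>d$, which involves only the zeta
function and the number of parameters, implies $\Delta<1$.\\
(2) Equivalently, a law of type $(g,k)$ is proportional to
\[
|l(y)|^{1/k-1}e^{-\|y\|^2/2}dy
\]
on a $g$-dimensional subspace $L$ if $k$ is odd, and on the half space
$\{y\in L;\,l(y)>0\}$ if $k$ is even. Here $l$ is a nonzero linear form. Type
$(g,1)$ is the standard normal law on $L$, and $\nu_1=1/2$.\\
(3) In a quasi-regular case, $\rho$ is the point mass at the origin and
$\Delta=0$.

\vskip3mm
The following examples are regression models with standard normal noise, true
regression function zero, and $W=[-1,1]^d$. The input has a density with
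compact support, and the $\phi_j(x)$ are bounded orthonormal functions.

\vskip3mm\noindent
{\bf Example.1} The regression function
\[
w_1\phi_1+\cdots+w_{g-1}\phi_{g-1}+(w_g\cdots w_{g+m-1})^k\phi_g,
\]
with $d_0$ further parameters that are not used, has $2\lambda=g-1+1/k$,
multiplicity $m$, and $\Delta=1-1/k$.

\vskip3mm\noindent
{\bf Example.2} For $ab\,\phi_1+a^3\phi_2+b^3\phi_3$, we have $\lambda=1/2$,
$m=2$ and $\Delta=0$. The true parameter is unique and the Fisher information
is zero. Hence the model is not quasi-regular in any coordinates.

\vskip3mm\noindent
{\bf Example.3} The function $ax+b\tanh(cx)$ is the non-quasi-regular example
of \cite{YW}. Here $K$ is comparable to $(a+bc)^2+b^2c^6$, so $\lambda=2/3$ and
$m=1$. The measure $\rho$ has a density on the line $a=c=0$. Thus $d_0=1$ and
$\Delta=2/3$.

\begin{Theorem}{\bf (Main Theorem)}\label{Th:main}
Assume (A), (B) and $\Delta<1$. Put $g=d-d_0-m+1$.
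\begin{enumerate}
\item[(1)] There is a positive integer $k$ such that $\Delta=1-1/k$, that is,
\[
\lambda=\frac{g-1}{2}+\frac1{2k}.
\]
\item[(2)] For $\rho$-almost every $w$, the law $\Pi_w$ is of type $(g,k)$.
\item[(3)] Let $e_1^w,\dots,e_g^w$ be the corresponding orthonormal functions.
Then
\[
\nu=\EE\Bigl[\frac{\partial}{\partial\beta}\log\int
\exp\Bigl(\frac\beta2\sum_{j<g}\xi(e_j^w)^2\Bigr)
M_k\bigl(\sqrt\beta\,\xi(e_g^w)\bigr)\rho(dw)\Bigr].
\]
If $\Pi_w$ does not depend on $w$, in particular if $\rho$ is a point mass,
then
\[
\nu=\frac{g-1}{2}+\nu_k(\beta).
\]
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{Co:sym}
Assume (A), that $\rho$ is the point mass at an interior point, and that
$2\lambda+m-1=d$. Then, for every $0<\beta<\infty$, $\nu=\lambda$ and
\[
\EE[G_n]=\frac\lambda n+o(\frac1n),\qquad
\EE[T_n]=-\frac\lambda n+o(\frac1n).
\]
\end{Corollary}

\begin{Corollary}\label{Co:sign}
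Assume (A), (B) and $\Delta<1$. If $k$ is odd, then $\nu>\lambda$ for every
$\beta$, except when $k=1$ and $\Pi_w$ does not depend on $w$, in which case
$\nu=\lambda$. If $k$ is even and $\Pi_w$ does not depend on $w$, then
$\nu<\lambda$ for all sufficiently small $\beta$.
\end{Corollary}

\begin{Theorem}{\bf (Sharpness)}\label{Th:sharp}
For every $d\ge2$ there are two models satisfying (A) and (B), with the same
$K(w)$, the same prior, a unique true parameter and $\Delta=1$, such that for
every $\beta$ one has $\nu<\lambda$ and the other has $\nu>\lambda$.
\end{Theorem}

\noindent
{\bf Remarks.} (1) The value of $\lambda$ determines $g=\lceil2\lambda\rceil$
and $k$. Example.1 shows that every $(g,k,m,d_0)$ occurs.\\
(2) Corollary \ref{Co:sym} contains the main theorem of \cite{YW} for models
satisfying (A).

\section{Proofs}

We state a local theorem for analytic maps and prove it first for polynomial
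maps. Hodge theory shows that the real threshold equals the complex one. This
allows us to apply complex birational geometry, which identifies the limit
measure. Truncation and slicing then give the Main Theorem.

\subsection{The Local Theorem}

Let $F$ be an analytic map into a real Hilbert space, defined near the closure
of a bounded open subset of $\RR^d$, with a nonempty nowhere dense zero set in
that subset. Over the open set, take a resolution $\pi$ of $\|F\|^2$ that is an
isomorphism outside the zero set. Along a component $E$ of the zero divisor,
let $F\circ\pi$ have order $\kappa_E$ and let the Jacobian have order $A_E-1$.
Put $c=\min A_E/\kappa_E$, and let $m$ be the largest number of components with
$A_E=c\kappa_E$ that pass through one point. The points where $m$ of them meet
form a manifold, which we call the essential stratum.

Near a general point of this stratum there are coordinates
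$(u,v)\in\RR^m\times\RR^{d-m}$ in which
\[
F\circ\pi=u^\kappa a(u,v),\qquad
|\det\pi'|=b(u,v)\prod_{i=1}^m|u_i|^{c\kappa_i-1},
\]
with $a\ne0$ and $b>0$. We use the asymptotic formula for the state density
\cite[Chapter 4]{Book}. It says that the image of
$\epsilon^{-c}|\log\epsilon|^{1-m}dw$ under $w\mapsto(w,F(w)/\epsilon)$
converges as $\epsilon\to0$, against continuous test functions with compact
support in $w$ and gaussian decay in $y$. In the above coordinates, the limit
is the sum over $\sigma\in\{\pm1\}^m$ of the images of
\begin{equation}\label{eq:state}
\frac{b(0,v)\,r^{c-1}\,dr\,dv}{(m-1)!\,\kappa_1\cdots\kappa_m}
\quad\mbox{under}\quad
(r,v)\mapsto\bigl(\pi(0,v),\;\sigma^\kappa r\,a(0,v)\bigr),\quad r>0 .
\end{equation}
Points of the stratum that lie on further components carry no mass.

We call a germ $F$ at $0$ centered if, over a small neighborhood, its essential
stratum lies over $0$. The limit is then $\delta_0\otimes\mu$ for a measure
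$\mu$. The limit law of the germ is the probability measure proportional to
$e^{-\|y\|^2/2}\mu(dy)$. Until Section \ref{sec:global}, the letters $d,c,m$
refer to the germ, and $\Delta=d-c-m+1$.

\begin{Theorem}\label{Th:local}
A centered germ has $\Delta\ge0$. If $\Delta<1$, then $\Delta=1-1/k$ for a
positive integer $k$, and the limit law is of type $(d-m+1,k)$.
\end{Theorem}

We may always add a regular variable, that is, replace $F(w)$ by $(F(w),w')$
with $w'\in\RR$. This increases $d$ and $c$ by one, preserves $m$ and $\Delta$,
and replaces $\mu$ by $\mu\otimes dy'$. If the new limit law is of type
$(g+1,k)$, then the old one is of type $(g,k)$. Indeed, for $k\ge2$ the
invariance of $\mu\otimes dy'$ under translation in $y'$ forces $l$ to vanish
in that direction.

\subsection{Periods of a Real Minimum}

\begin{Lemma}\label{Le:hodge}
Let $d\ge2$. Let $K$ be a real polynomial with a strict minimum $K(0)=0$ which
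is an isolated complex critical point. Suppose that, near $0$,
\[
\mathrm{vol}\{K\le t\}\sim Ct^\lambda|\log t|^{m-1}\qquad(t\downarrow0),
\]
with $C>0$. Then $\Delta=d-2\lambda-m+1\ge0$. If $\Delta<1$, there is a
holomorphic germ $h$ with $h(0)\ne0$ such that
\[
\int_{\delta_t}h\,dw/dK=O(t^{\lambda-1}|\log t|^d)
\]
for every continuous family of cycles $\delta_t$ in the complex Milnor fibers
$\{K=t\}$, $t>0$.
\end{Lemma}
(Proof) We recall Varchenko's theorem \cite{Var}, \cite[Chapter 13]{AGV}. Let
$V$ be the cohomology of the Milnor fiber in degree $d-1$. Let $V_\alpha$ be
the generalized eigenspace of the monodromy for $e^{-2\pi i\alpha}$, let $N$ be
the logarithm of the unipotent part of the monodromy, and let ${\cal W}$ be the
weight filtration of $N$ centered at $0$. A holomorphic $d$-form $\omega$ has a
convergent expansion
\[
[\omega/dK]=\sum_{\alpha>0}t^{\alpha-1}
\exp\Bigl(-\frac{N\log t}{2\pi i}\Bigr)s_\alpha(\omega),
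\qquad s_\alpha(\omega)\in V_\alpha .
\]
Let $U_\alpha$ be the space of the vectors $s_\alpha(\omega)$, where $\omega$
ranges over the forms with $s_{\alpha'}(\omega)=0$ for all $\alpha'<\alpha$.
The theorem says that $U_\alpha$ is the part of $V_\alpha$ in the Hodge
filtration step $d-\lceil\alpha\rceil$ of a mixed Hodge structure on $V$. The
weight of $\mathrm{Gr}_j^{\cal W}V_\alpha$ is $d-1+j$ if $\alpha$ is not an
integer, and $d+j$ if it is. In both cases, for the induced subspaces,
\begin{equation}\label{eq:hodge}
\mathrm{Gr}_j^{\cal W}V_\alpha=U_\alpha\oplus\overline{U_{d-j-1-\alpha}} .
\end{equation}

The real level sets $\{K=t\}\cap\RR^d$ form a family of cycles, which defines a
real functional $\gamma$ on $V$. The period of $h\,dw/dK$ over this family is
the derivative in $t$ of
\begin{equation}\label{eq:real}
\int_{K\le t}h\,dw=(h(0)+o(1))\,Ct^\lambda|\log t|^{m-1}.
\end{equation}
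Comparing expansions, we see that $\gamma N^{m-1}\ne0$ on $V_\lambda$, and that
every $\gamma N^i$ vanishes on $U_\alpha$ for $\alpha<\lambda$. Since $\gamma$
and $N$ are real, $\gamma N^i$ also vanishes on $\overline{U_\alpha}$ for
$\alpha<\lambda$.

Let $i\ge m-1$ be the largest integer such that $\psi=\gamma N^i$ is nonzero on
$V_\lambda$. On this space $\psi$ vanishes on $\ker N^i+\mathrm{im}\,N$, which
contains ${\cal W}_{i-1}$. Hence $\psi$ induces a nonzero functional on
$\mathrm{Gr}_j^{\cal W}V_\lambda$ for some $j\ge i$. By eq.(\ref{eq:hodge})
with $\alpha=\lambda-1$, it is nonzero on $\overline{U_{d-j-\lambda}}$, so
$d-j-\lambda\ge\lambda$. Therefore
\[
m-1\le i\le j\le d-2\lambda=m-1+\Delta ,
\]
and $\Delta\ge0$.

If $\Delta<1$, then $i=j=m-1$ and $d-j-1-\lambda<\lambda$. By
eq.(\ref{eq:hodge}) with $\alpha=\lambda$, $\psi$ is nonzero on $U_\lambda$. So
there is a form $h\,dw$ whose expansion has no term with $\alpha<\lambda$, and
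whose real period contains $t^{\lambda-1}(\log t)^{m-1}$ as its leading term.
Eq.(\ref{eq:real}) gives $h(0)\ne0$. (Q.E.D.)

\subsection{Real and Complex Thresholds}

Let $P:\RR^d\to\RR^D$, $d\ge2$, be a polynomial map whose only complex zero is
$0$. It is a centered germ. Let $\pi:Y\to\CC^d$ be a projective log resolution
of its ideal, defined over $\RR$ and an isomorphism outside $0$. We may assume
that distinct conjugate exceptional divisors are disjoint. The real points of
$Y$ give a real resolution.

The map $P$ induces a morphism $\Phi:Y\to\PP^{D-1}$. The complex log canonical
threshold is $c_0=\min A_E/\kappa_E$, where $E$ now ranges over all complex
exceptional divisors. Thus $c_0\le c$. We denote by $f_1,f_2,\dots$ general
real linear forms on the target, and also their compositions with $P$. On $Y$,
\[
\mathrm{div}f_i=\sum_E\kappa_EE+H_i .
\]
By Bertini's theorem, the divisors $E$ and $H_i$ together have simple normal
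crossings.

\begin{Lemma}\label{Le:rank}
Let $Z$ be a component of an intersection of exceptional divisors $E_i$ with
$A_i=c_0\kappa_i$. Then $\dim\Phi(Z)\ge c_0-1$.
\end{Lemma}
(Proof) Let $S$ be a component of a general fiber of $\Phi|_Z$. Choose complex
linear coordinates on the target so that $\Phi(S)=[1:0:\cdots:0]$, and put
$\kappa=\sum\kappa_i$. The order of vanishing along $S$ is a divisorial
valuation centered at $0$, with log discrepancy
\[
A=c_0\kappa+\dim\Phi(Z).
\]
It takes the value $\kappa$ on $P_1$, and at least $\kappa+1$ on
$P_2,\dots,P_D$.

We use two facts about the space of jets $w(t)$ in $\CC^d$ of a sufficiently
high order \cite{Mus02,ELM}. Firstly, the valuation defines an irreducible
closed set of codimension $A$ on which the $P_i(w(t))$ have at least these
orders. This set consists of jets based at $0$ and is stable under $t\mapsto
at$, so it contains the zero jet. Secondly, the jets on which all $P_i$ have
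order at least $\kappa+1$ form a set of codimension at least $c_0(\kappa+1)$.

On the first set, impose the single equation that the coefficient of $t^\kappa$
in $P_1(w(t))$ is zero. The result contains the zero jet, so it has codimension
at most $A+1$. It lies in the second set. Hence $A+1\ge c_0(\kappa+1)$.
(Q.E.D.)

\vskip3mm
The next proof bounds the minimal exponent of a sum of squares by $c_0/2$.
Bounds of this kind for general ideals are discussed in \cite{Mus26}.

\begin{Lemma}\label{Le:lct}
If $\Delta<1$, then $c_0=c$.
\end{Lemma}
(Proof) A regular variable increases both thresholds by one, so we may assume
that $j=\lceil c_0\rceil-1$ is odd. Put $\alpha=c_0/2$, and take an exceptional
divisor $E$ with data $A=c_0\kappa$. We construct a positive definite quadratic
form $K$ in $P$ that has a period of order $t^{\alpha-1}$.

Let $E^\circ$ be the complement in $E$ of $H_1$ and the other exceptional
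divisors. Let $\tilde E\to E^\circ$ be the unramified cover defined by
$(f_1/u^\kappa)^{1/\kappa}$, where $u$ is a local equation of $E$. Then
$\Theta=\Res_E(dw/f_1^{c_0})$ is a single-valued holomorphic form on
$\tilde E$. Put
\[
z=(f_2/f_1,\dots,f_{j+1}/f_1):\tilde E\to\CC^j .
\]
Lemma \ref{Le:rank} gives $\dim\Phi(E)\ge j$. Hence the fiber $\{z=0\}$ is
nonempty, and $z$ is a submersion along it. On this fiber, $\Theta/dz$ is the
iterated residue of
\[
dw/(f_1^{c_0-j}f_2\cdots f_{j+1}),
\]
which has order at least $-1$ along every divisor of $Y$. So $\Theta/dz$ is a
nonzero form of top degree with at most logarithmic poles at infinity. Such a
form has a nonzero cohomology class \cite[Section 3.2]{Del}. Choose a compact
cycle $\sigma_0$ on which its integral is nonzero. A local trivialization of
$z$ extends it to cycles $\sigma_z$ in the nearby fibers. The function
$I(z)=\int_{\sigma_z}\Theta/dz$ is continuous, and $I(0)\neq0$.

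Let $\Gamma$ be a figure eight around $\pm i$, so that $\log(1+\zeta^2)$ is
single-valued on it. The integral
\[
J(\alpha)=\int_\Gamma\zeta^{j-1}(1+\zeta^2)^{-\alpha}d\zeta
\]
is entire in $\alpha$. For $\mathrm{Re}\,\alpha<1$ we shrink $\Gamma$ onto
$[-i,i]$. Since $j$ is odd, $J(\alpha)$ equals a nowhere vanishing entire
factor times
\[
\sin(\pi\alpha)\,B(j/2,1-\alpha)
=\frac{\pi\,\Gamma(j/2)}{\Gamma(\alpha)\,\Gamma(1+j/2-\alpha)},
\]
where $B(\cdot,\cdot)$ and $\Gamma(\cdot)$ are Euler's functions. Our $\alpha$
satisfies $0<\alpha-j/2\le1/2$, so $J(\alpha)\ne0$.

Let $\delta$ be the cycle swept out by $\sigma_z$ for
$z=\epsilon\zeta\vartheta$, $\zeta\in\Gamma$, $\vartheta\in S^{j-1}$. Put
\[
K=\epsilon^2f_1^2+f_2^2+\cdots+f_{j+1}^2,\qquad \chi=K/f_1^2 .
\]
On $\delta$ we have $\chi=\epsilon^2(1+\zeta^2)$, so $\log\chi$ is
single-valued, and for small $\epsilon>0$,
\[
\int_\delta\chi^{-\alpha}\Theta
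=\pm\epsilon^{j-2\alpha}\bigl(I(0)\,|S^{j-1}|\,J(\alpha)+o(1)\bigr)\ne0 .
\]
Fix such an $\epsilon$. Both properties persist under a small change of the
quadratic form. By Bertini's theorem, we may therefore replace $K$ by a nearby
positive definite quadratic form in $P$ that has an isolated complex critical
point at $0$.

Consider the normalization of $\{K\circ\pi=s^{2\kappa}\}\subset Y\times\CC$.
Over $E^\circ\cap\{\chi\ne0\}$ it is smooth and $s$ is a submersion. The cycle
$\delta$ lifts to the fiber $s=0$. It therefore extends to cycles $\delta_t$ in
the fibers $K=t=s^{2\kappa}$, whose images in $\CC^d$ tend to $0$. In local
coordinates $(s,v)$ we have $dw=s^{A-1}b\,ds\,dv$, and $b\,dv$ restricts to
$\chi^{-\alpha}\Theta$ at $s=0$. Hence
\[
\int_{\delta_t}h\,dw/dK=\frac{t^{\alpha-1}}{2\kappa}
\Bigl(h(0)\int_\delta\chi^{-\alpha}\Theta+o(1)\Bigr).
\]
Since $K$ is comparable to $\|P\|^2$ on $\RR^d$, Lemma \ref{Le:hodge} applies
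with $\lambda=c/2$. Taking the germ $h$ of that lemma, we obtain
$\alpha\ge c/2$. (Q.E.D.)

\subsection{The Limit Law of a Polynomial Map}

We keep $P$ and assume $\Delta<1$. Lemma \ref{Le:hodge}, applied to a general
positive definite quadratic form in $P$, gives $\Delta\ge0$. Put
\[
g=d-m+1,\qquad \theta=1-\Delta\in(0,1],\qquad\mbox{so that}\quad c=g-1+\theta .
\]
By adding a regular variable we assume $g\ge2$. Define
\[
\omega=\frac{dw}{f_1^\theta f_2\cdots f_g},\qquad
B=\theta H_1+H_2+\cdots+H_g+\sum_EE .
\]
Divisors and residues of the multivalued form $\omega$ are defined through a
tensor power. On $Y$ we have
$\mathrm{div}\,\omega+B=\sum(A_E-c\kappa_E)E$, which is effective by Lemma
\ref{Le:lct}. So the following standard results apply.

\vskip2mm\noindent
{\bf (M1)} The minimal model program for $(Y,B)$ over $\CC^d$ ends with a
divisorially log terminal (dlt) pair $(Y',B')$ on which
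$\mathrm{div}\,\omega=-B'$ \cite{BCHM}, \cite[Theorem 1.34]{Kol}. Each step
contracts only curves in the divisors with $A_E>c\kappa_E$. Hence
$Y\dashrightarrow Y'$ is an open embedding outside those divisors.

\vskip2mm\noindent
{\bf (M2)} The log canonical centers of a dlt pair are the components of the
intersections of its boundary divisors of coefficient one, and they are normal.
On a one-dimensional center, the residue of $\omega$ has divisor
$-\mathrm{Diff}$, where the different $\mathrm{Diff}$ is effective. Its
coefficient is one at a point where a further divisor of coefficient one passes
\cite[Section 4.2]{Kol}. At a point near which the boundary is reduced, its
coefficient is $1$ or $1-1/r$ with a positive integer $r$ \cite{Sho}.

\vskip2mm\noindent
{\bf (M3)} Any two zero-dimensional log canonical centers of $(Y',B')$ over $0$
are joined by a chain of one-dimensional centers. Each of these is a $\PP^1$
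whose different is the sum of its two end points \cite[Theorem 4.40]{Kol}.

\vskip2mm
The essential stratum is the set of real points of finitely many smooth complex
varieties $Z$. Each $Z$ is defined over $\RR$, has dimension $g-1$, and is a
component of some $E_1\cap\cdots\cap E_m$ with $A_i=c\kappa_i$.

\begin{Lemma}\label{Le:curve}
We have $\theta=1/k$ for a positive integer $k$. For each $Z$ the following
hold.
\begin{enumerate}
\item[(1)] $\Phi$ maps $Z$ birationally onto the projectivization of a real
linear subspace $L_Z$ of dimension $g$.
\item[(2)] Put $z=(f_2/f_1,\dots,f_g/f_1)$ and
$\Res_Z\bigl((dw)^k/f_1^{kc}\bigr)=R(z)(dz)^k$. Then the form
\[
\Omega_Z=f_1^{1-k}R(z)\,(df_1\wedge\cdots\wedge df_g)^k
\]
on $L_Z$ does not depend on the $f_i$. It is a nonzero real multiple of
$l(y)^{1-k}(dy)^k$ for a real linear form $l\neq0$.
\item[(3)] All of $\kappa_1,\dots,\kappa_m$ are even if and only if $k$ is
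even.
\end{enumerate}
\end{Lemma}
(Proof) By Lemmas \ref{Le:rank} and \ref{Le:lct}, $\dim\Phi(Z)\ge c-1>g-2$. So
$\Phi|_Z$ is generically finite, and by Bertini's theorem
\[
C=Z\cap H_3\cap\cdots\cap H_g
\]
is a smooth irreducible projective curve. By (M1) and (M2) it is isomorphic to
a log canonical center of $(Y',B')$, with which we identify it.

Each of $H_1$ and $H_2$ meets $C$ transversally in $n_Z=H_1^{g-1}\cdot Z\ge1$
general points. The different has coefficients $\theta$ and $1$ at these points,
respectively. Hence
\[
n_Z(1+\theta)\le\deg\mathrm{Diff}=2-2\,\mathrm{genus}(C).
\]
It follows that $n_Z=1$ and $C\cong\PP^1$. Since $n_Z$ is the degree of
$\Phi|_Z$ times the degree of its image, (1) is proved.

Call a point of $C$ ordinary if it is not one of these two points. The
coefficients at the ordinary points sum to $1-\theta<1$. So, on $Y'$, no
further divisor of coefficient one passes through an ordinary point $x$. In
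particular the transform of $H_2$ does not. The function $f_1/f_2$ has divisor
$H_1-H_2$, so it is regular at $x$ on $Y'$. It is nonzero at $x$, because its
only zero on $C$ is the point $C\cap H_1$ of $Y$. Thus the transform of $H_1$
also misses $x$, and $B'$ is reduced near $x$. By (M2), the coefficient at $x$
is $1-1/r_x$.

Since the sum of these coefficients is less than one, at most one $r_x$ exceeds
one. Call it $k$, and put $k=1$ if there is none. Then $\theta=1/k$ and
$kc=k(g-1)+1$.

For (2), we write
\[
\Omega_Z=f_1^{kc}R(z)\,(df_1/f_1\wedge dz)^k .
\]
If $f_1$ is replaced by $f_1'$, then $R(z)(dz)^k$ is multiplied by
$(f_1/f_1')^{kc}$. So $\Omega_Z$ is independent of the choices. The residue of
$\omega^k$ on $C$ is
\[
\pm R(z_2,0,\dots,0)\,(dz_2/z_2)^k,\qquad z_2=f_2/f_1 .
\]
Therefore the divisor of $\Omega_Z$ in $\PP(L_Z)$ meets the general line
$\Phi(C)$ in a single pole of order $k-1$, and nowhere else. This divisor is
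thus $-(k-1)$ times a hyperplane. As $\Omega_Z$ is defined over $\RR$, (2)
follows.

For (3), the number $c\kappa_i$ is an integer and $kc$ is prime to $k$. So $k$
divides every $\kappa_i$, which proves one direction. Conversely, suppose that
all $\kappa_i$ are even. On $Y$,
\[
0=C\cdot\mathrm{div}f_1=1+\sum_E\kappa_E\,(C\cdot E).
\]
So an exceptional divisor with odd $\kappa_E$ meets $C$, transversally and at
an ordinary point $x$.

On $Y'$, the divisor of $f_1$ near $x$ is $\sum_{i\le m}\kappa_iE_i$, which is
even. Hence the normalized double cover defined by $\sqrt{f_1}$ is unramified
in codimension one near $x$. It is unramified over the smooth locus, and the
pulled back pair is again dlt with reduced boundary. The induced cover of $C$
is defined by $(f_1/u^\kappa)^{1/2}$, where the $u_i$ are local equations of
the $E_i$ on $Y$. This function under the root has odd order at $x$, so the
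cover of $C$ ramifies there. Pulling back the residue of $\omega$, we find that
the new different has coefficient $1-2/r_x$ over $x$. By (M2), $r_x$ is even.
Thus $k=r_x$ is even. (Q.E.D.)

\begin{Lemma}\label{Le:poly}
Theorem \ref{Th:local} holds for a polynomial map whose only complex zero is
$0$.
\end{Lemma}
(Proof) The inequality $\Delta\geq 0$ and the value of $\Delta$ have been
obtained. It remains to identify $\mu$ when $\Delta<1$.

We first show that all $Z$ give the same subspace and the same form. The point
$Z\cap H_2\cap\cdots\cap H_g$ is a zero-dimensional log canonical center over
$0$. The residue of $\omega^k$ there is $R(0)$, up to a factor $(\pm1)^k$. On a
curve of the chain in (M3), the residue of $\omega^k$ is a multiple of
$(dt/t)^k$. Hence $R(0)$ is the same for all $Z$, up to a factor $(\pm1)^k$.

Let $y_Z$ span the line $L_Z\cap\{f_2=\cdots=f_g=0\}$. Then
\begin{equation}\label{eq:corner}
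R(0)=f_1(y_Z)^{k-1}\,
\frac{\Omega_Z}{(df_1\wedge\cdots\wedge df_g)^k}(y_Z).
\end{equation}
For fixed $f_2,\dots,f_g$, this is a nonzero constant divided by $f_1(y_Z)$.
Varying $f_1$, we see that all $y_Z$ are proportional. Since $f_2,\dots,f_g$
are general, all $L_Z$ equal one subspace $L$. Eq.(\ref{eq:corner}) then shows
that all $\Omega_Z$ equal one form $\Omega$, up to a sign if $k$ is odd.

We now evaluate eq.(\ref{eq:state}). Write $a_1=f_1(a)$. In the real
coordinates used there,
\begin{equation}\label{eq:realres}
R(z)(dz)^k=(\pm b)^ka_1^{-kc}(dv)^k .
\end{equation}
So the map $y=\pm r\,a(0,v)$ carries $b\,r^{c-1}dr\,dv$ to the density
$|\Omega|^{1/k}$, which is proportional to $|l(y)|^{1/k-1}dy$. By Lemma
\ref{Le:curve}(1), almost every line of $L$ comes from exactly one real point
of $Z$.

If $k$ is odd, some $\kappa_i$ is odd. The signs $\sigma^\kappa$ then give
equal weight to the two rays of each line. So each $Z$ contributes a multiple
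of $|\Omega|^{1/k}$ on all of $L$.

If $k$ is even, all $\kappa_i$ are even, and only the ray through $a(0,v)$
occurs. Since $kc$ is odd, eq.(\ref{eq:realres}) shows that $R$ has the sign of
$a_1$. Hence $\Omega/(dy)^k>0$ on this ray. By Lemma \ref{Le:curve}(2), this
inequality defines a half space of $L$, and it is the same for every $Z$. In
both cases the limit law is of type $(g,k)$. (Q.E.D.)

\subsection{From Polynomials to Learning Machines}\label{sec:global}

{\bf (Proof of Theorem \ref{Th:local})} Let $F$ be a centered germ, and write
$\Lambda_\epsilon=\epsilon^c|\log\epsilon|^{m-1}$. All integrals are over a
small ball. We claim that, for small $\eta>0$,
\begin{equation}\label{eq:tight}
\limsup_{\epsilon\to0}\frac1{\Lambda_\epsilon}\int_{|w|>\epsilon^\eta}
e^{-\|F\|^2/4\epsilon^2}dw\le C\eta .
\end{equation}
A chart with fewer than $m$ components satisfying $A_E=c\kappa_E$ contributes
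$o(\Lambda_\epsilon)$. In any other chart, $|w|\le C\max_{i\le m}|u_i|$ because
the germ is centered. So we may assume $|u_1|>\epsilon^\eta/C$. Put
$\epsilon_1=\epsilon/|u_1|^{\kappa_1}$, which is bounded by a positive power of
$\epsilon$. The integral over the other variables is
$O(\epsilon_1^c|\log\epsilon|^{m-2})$ if $m\ge2$, and $O(\epsilon_1^{c'})$ with
some $c'>c$ if $m=1$. Integration against $|u_1|^{c\kappa_1-1}du_1$ proves
eq.(\ref{eq:tight}).

Let $P_J$ be the map consisting of the Taylor polynomial of $F$ of degree $J$,
together with all monomials of degree $J$ as new orthogonal coordinates. It is
a polynomial map into a finite dimensional space, and its only complex zero is
$0$. In a neighborhood of $0$ we have $\|P_J\|^2\ge\|F\|^2/2$. For
$|w|\le\epsilon^{2/J}$ we have
\[
\|P_J-(F,0)\|/\epsilon=O(\epsilon).
\]
Apply eq.(\ref{eq:tight}) with $\eta=2/J$. For a Lipschitz function $\psi$ with
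$|\psi|\le1$, the integrals of $\psi(y)e^{-\|y\|^2/2}$ at $y=P_J/\epsilon$ and
at $y=(F/\epsilon,0)$ then differ by at most $(C/J+o(1))\Lambda_\epsilon$. Here
$C$ depends on neither $J$ nor $\psi$.

Hence, for large $J$, the map $P_J$ has the same $c$ and $m$ as $F$, and its
limit law converges in total variation to that of $(F,0)$. Lemma \ref{Le:poly}
gives the assertions on $\Delta$. If $\Delta<1$, the limit laws of the $P_J$
are all of type $(g,k)$. Two such laws on different subspaces are mutually
singular, so the subspace is eventually constant. The laws of type $(g,k)$ on a
fixed subspace form one orbit of its orthogonal group, which is compact. So the
limit is also of type $(g,k)$. (Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Main Theorem)} We apply eq.(\ref{eq:state}) to the log density
ratio $F$ on the interior of $W$. By Theorem \ref{Th:known} and (B), we have
$c=2\lambda$, the multiplicity is $m$, and $\Pi$ is the measure
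(\ref{eq:state}) multiplied by $\varphi(w)e^{-\|y\|^2/2}$ and normalized.

Each connected component of the essential stratum carries an almost everywhere
positive density. Its contribution to $\rho$ has dimension equal to the generic
rank of $\pi$ on it. So the smallest of these ranks is $d_0$. Let $d_1$ be the
largest.

Choose a general linear map $\tau:\RR^d\to\RR^{d_1}$, so that $\tau\circ\pi$
has the same generic rank as $\pi$ on each component. By Sard's theorem, almost
every $t$ is a regular value of $\tau\circ\pi$ on the resolution and on every
intersection of components of the zero divisor. For such $t$, the restriction
of $\pi$ over the slice $\{\tau=t\}$ is a resolution of the restriction $F_t$
of $F$, with the same numbers $\kappa_E$ and $A_E$.

This slice misses the components of rank less than $d_1$. At its points on a
component of rank $d_1$, the differentials of $\pi$ and $\tau\circ\pi$ along
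the component have the same kernel. So $\pi$ is locally constant on the part of
the essential stratum in the slice. Since $\pi$ is proper, the image of this
part is discrete. At each point of the image, $F_t$ is a centered germ in
$d-d_1$ variables with invariants $c$ and $m$. Such points exist for a set of
$t$ of positive measure.

Theorem \ref{Th:local} now gives $d-d_1-c-m+1\ge0$, that is,
$d_1-d_0\le\Delta<1$. Hence $d_1=d_0$. All components have the same rank, and
all these germs have defect $\Delta$. This proves (1).

At almost every point of the essential stratum, $\tau\circ\pi$ can be taken as
part of the coordinates $v$. Eq.(\ref{eq:state}) then expresses the limit
measure of $F$ as the integral over $t$ of the limit measures of the $F_t$.
Therefore $\Pi_w$ is the limit law of the germ $F_{\tau(w)}$ at $w$, for
$\rho$-almost every $w$. This proves (2).

Finally, integration of $e^{\sqrt\beta\xi(y)}$ against a law of type $(g,k)$
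gives the integrand in (3), up to a constant that depends only on $k$. So
eq.(\ref{eq:nu}) gives the first formula of (3). If $\Pi_w$ does not depend on
$w$, that formula becomes
\[
\nu=\frac{g-1}2+\frac1{2\sqrt\beta}\,
\EE\bigl[\xi_0(\log M_k)'(\sqrt\beta\,\xi_0)\bigr],
\]
and gaussian integration by parts gives the second. (Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Corollaries)} Corollary \ref{Co:sym} is the case $d_0=0$, $k=1$,
combined with eqs.(\ref{eq:G}) and (\ref{eq:T}).

For Corollary \ref{Co:sign}, suppose first that the law of $y$ is a mixture of
centered normal laws with covariances $\Sigma$ of finite rank. Let
$\langle\;\rangle$ denote the average over $\Sigma$, and let $Q_\Sigma$ be the
quadratic form $(\xi,\Sigma\xi)$. Eq.(\ref{eq:nu}) gives
\begin{equation}\label{eq:mix}
\nu=\frac12\,\EE\Bigl[\frac{\langle Q_\Sigma e^{\beta Q_\Sigma/2}\rangle}
{\langle e^{\beta Q_\Sigma/2}\rangle}\Bigr]
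\ge\frac12\,\EE\langle Q_\Sigma\rangle
=\frac12\int\|y\|^2d\Pi=\lambda .
\end{equation}
The last equality follows from the radial factor $r^{2\lambda-1}$ in
eq.(\ref{eq:state}). The inequality is strict unless $Q_\Sigma$ is almost
surely independent of $\Sigma$. Since $Q_\Sigma-Q_{\Sigma'}$ has variance
$2\,\mathrm{tr}(\Sigma-\Sigma')^2$, this happens only when $\Sigma$ is
constant.

This settles $k=1$. For odd $k\ge3$, the function $|l|^{-\Delta}$ is a constant
multiple of $\int_0^\infty s^{\Delta/2-1}e^{-sl^2/2}ds$. So a law of type
$(g,k)$ is itself a mixture with nonconstant $\Sigma$, and $\nu>\lambda$.

For even $k$, the variable $t^k$ has positive mean and second moment $1/k$.
Integration by parts in $M_k$ gives $M_k''=M_k/k+xM_k'$, which implies
$0\le(\log M_k)''\le2/k+x^2$. By dominated convergence, as $\beta\to0$,
\[
\nu_k(\beta)\to\frac12\mathrm{Var}(t^k)<\frac1{2k}.
\]
(Q.E.D.)

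\vskip3mm\noindent
{\bf (Proof of Theorem \ref{Th:sharp})} For $d=2$, take the regression
functions
\[
(a^2+b^2)\phi_1\qquad\mbox{and}\qquad(a^2-b^2)\phi_1+2ab\,\phi_2 .
\]
Both have $K=(a^2+b^2)^2/2$. So $\lambda=1/2$, $m=1$, $d_0=0$ and $\Delta=1$.

The first limit law is half normal. By eq.(\ref{eq:nu}) and gaussian
integration by parts, $2\nu$ is the expected variance of a unit normal law
truncated to a half line, which is less than one. The second limit law has
density proportional to $\|y\|^{-1}e^{-\|y\|^2/2}$ on a plane. This is a normal
mixture with nonconstant covariance, so $\nu>1/2$ by eq.(\ref{eq:mix}). For
$d>2$, add $\sum_{j\ge3}w_j\phi_j$ to both functions. This increases $\lambda$
and $\nu$ by $(d-2)/2$. (Q.E.D.)

\vskip3mm\noindent
{\bf Example.4} In Example.2, $\nu=\lambda=1/2$. In Example.3, we have $g=2$
and $k=3$. The subspace $L$ corresponds to the span of $x$ and $x^3$, and
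$\ker l$ corresponds to $x$, whatever the value of $b$. Hence
$\nu=1/2+\nu_3(\beta)>2/3=\lambda$ for every $\beta$.

\section{Discussion}

We comment on the meaning of the result and on its use.

\subsection{Theoretical point of view}

Table \ref{tab} summarizes the case of a unique interior limit parameter. The
first column shows that the symmetry found in \cite{YW} is a consequence of the
count $2\lambda+(m-1)=d$. The next two columns confirm the conjecture
$\lambda\ne\nu$ of \cite{YW} in the range $0<\Delta<1$, at every temperature
for odd $k$ and at high temperature for even $k$. No model has $0<\Delta<1/2$.

We have not classified models with $\Delta\ge1$. Theorem \ref{Th:sharp} shows
that a formula for them must use more than $K(w)$. Priors that vanish, limit
posteriors that charge the boundary, and unrealizable true distributions are
also outside our results.

\begin{table}[tb]
\begin{center}
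\small
\begin{tabular}{|c|c|c|c|c|}
\hline
$\Delta$ & $0$ & $1-\frac1k$, $k\ge3$ odd & $1-\frac1k$, $k$ even & $1$\\
\hline
support & subspace & subspace & half space & not determined\\
\hline
$\lambda$ & $\frac g2$ & $\frac{g-1}2+\frac1{2k}$ & $\frac{g-1}2+\frac1{2k}$
& $\frac{d-m}2$\\
\hline
$\nu$ & $\frac g2$ & $\frac{g-1}2+\nu_k$ & $\frac{g-1}2+\nu_k$
& not determined\\
\hline
$\nu-\lambda$ & $0$ & $>0$ & $<0$ for small $\beta$ & either sign\\
\hline
\end{tabular}
\end{center}
\caption{The limit law and the two invariants when $\rho$ is an interior point
mass.}
\label{tab}
\end{table}

\subsection{Practical point of view}

Suppose that a computation of the zeta function gives $2\lambda+m>d$, and that
$\rho$ is concentrated at one interior point. Then the leading terms of both
learning curves are known at every temperature, with no further analysis of the
model. They do not depend on the choice of the positive prior, and they require
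only the two nested one-dimensional integrals that define $\nu_k$.

Yamada and Watanabe proposed to test Markov chain Monte Carlo methods against
known values of the invariants. The cases $k\ge2$ supply tests in which the two
invariants differ. Our results are asymptotic and give no rate of convergence,
so such a test must allow for finite sample bias.

\section{Conclusion}

We introduced the defect of a realizable analytic model with a positive prior.
When the defect is less than one and the limit posterior gives no mass to the
boundary, we classified the limit posterior and obtained the singular
fluctuation. If in addition the limit parameter is unique, the real log
canonical threshold determines the singular fluctuation at every temperature.
At defect one, this is no longer true.

\begin{thebibliography}{99}

\bibitem{Aoyagi}
M. Aoyagi, ``Consideration on the learning efficiency of multiple-layered
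neural networks with linear units,'' Neural Networks, Vol.172, 106132, 2024.

\bibitem{AW}
M. Aoyagi, S. Watanabe, ``Stochastic complexities of reduced rank regression in
Bayesian estimation,'' Neural Networks, Vol.18, pp.924-933, 2005.

\bibitem{AGV}
V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, ``Singularities of
differentiable maps, Vol.II,'' Birkh\"auser, 1988.

\bibitem{BCHM}
C. Birkar, P. Cascini, C. Hacon, J. McKernan, ``Existence of minimal models for
varieties of log general type,'' J. Amer. Math. Soc., Vol.23, pp.405-468, 2010.

\bibitem{DLY}
D. Davis, A. C. L\H{o}rincz, R. Yang, ``Archimedean zeta functions,
singularities, and Hodge theory,'' arXiv:2412.07849, 2024.

\bibitem{Del}
P. Deligne, ``Th\'eorie de Hodge II,'' Publ. Math. IH\'ES, Vol.40, pp.5-57,
1971.

\bibitem{ELM}
L. Ein, R. Lazarsfeld, M. Musta\c{t}\u{a}, ``Contact loci in arc spaces,''
Compositio Math., Vol.140, pp.1229-1244, 2004.

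\bibitem{KO}
S. Kobayashi, T. Ochiai, ``Characterizations of complex projective spaces and
hyperquadrics,'' J. Math. Kyoto Univ., Vol.13, pp.31-47, 1973.

\bibitem{Kol}
J. Koll\'ar, ``Singularities of the minimal model program,'' Cambridge
University Press, 2013.

\bibitem{LV}
A. Laeremans, W. Veys, ``On the poles of maximal order of the topological zeta
function,'' Bull. London Math. Soc., Vol.31, pp.441-449, 1999.

\bibitem{Mus02}
M. Musta\c{t}\u{a}, ``Singularities of pairs via jet schemes,'' J. Amer. Math.
Soc., Vol.15, pp.599-615, 2002.

\bibitem{Mus26}
M. Musta\c{t}\u{a}, ``On some invariants of hypersurface singularities,''
arXiv:2603.15579, 2026.

\bibitem{NX}
J. Nicaise, C. Xu, ``Poles of maximal order of motivic zeta functions,'' Duke
Math. J., Vol.165, pp.217-243, 2016.

\bibitem{LR}
S. Pepin Lehalleur, R. Rim\'anyi, ``Geometry of the fibers of the
multiplication map of deep linear neural networks,'' arXiv:2411.19920, 2024.

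\bibitem{Plummer}
S. Plummer, ``Thermodynamic response functions in singular Bayesian models,''
arXiv:2603.05480, 2026.

\bibitem{RCBR}
A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins, ``Likelihood-based inference
with singular information matrix,'' Bernoulli, Vol.6, pp.243-284, 2000.

\bibitem{Saito}
M. Saito, ``On microlocal $b$-function,'' Bull. Soc. Math. France, Vol.122,
pp.163-184, 1994.

\bibitem{Sho}
V. V. Shokurov, ``3-fold log flips,'' Russian Acad. Sci. Izv. Math., Vol.40,
pp.95-202, 1993.

\bibitem{Var}
A. N. Varchenko, ``Asymptotic Hodge structure in the vanishing cohomology,''
Math. USSR Izv., Vol.18, pp.469-512, 1982.

\bibitem{W01}
S. Watanabe, ``Algebraic analysis for nonidentifiable learning machines,''
Neural Computation, Vol.13, pp.899-933, 2001.

\bibitem{Book}
S. Watanabe, ``Algebraic geometry and statistical learning theory,'' Cambridge
University Press, 2009.

\bibitem{W10}
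S. Watanabe, ``Equations of states in singular statistical estimation,'' Neural
Networks, Vol.23, pp.20-34, 2010.

\bibitem{YW}
K. Yamada, S. Watanabe, ``Statistical learning theory of quasi-regular cases,''
arXiv preprint, November 2011.

\end{thebibliography}
\end{document}
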